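\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Fs}{\mathcal{F}}
\newcommand{\Gs}{\mathcal{G}}
\newcommand{\As}{\mathcal{A}}
\newcommand{\Bs}{\mathcal{B}}
\newcommand{\Es}{\mathcal{E}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\bQ}{\bar{\mathsf{Q}}}
\newcommand{\tQ}{\tilde{\mathsf{Q}}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE\bf Adversarial Linear-Quadratic Mean-Field Games over Multigraphs: A Sharp Solvability Condition and Exact Equilibria in Large Populations}
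\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the game of Zaman, Bhatt and Ba\c{s}ar, in which agents seek consensus over a global and a local graph while an adversary maximizes their average cost. We assume nondegenerate Gaussian noise, let agents use feedback from their finite local group, and allow the adversary to randomize. The mean-field game then has exactly one equilibrium if and only if the state-feedback $H^\infty$ Riccati condition holds. This condition is strictly weaker than the open-loop condition used earlier, and uniqueness holds among all nonlinear policies and all square-integrable attacks. The equilibrium attack is Gaussian, and a second explicit test decides when it is deterministic. Under the same Riccati condition, the original $N$-agent game, where each agent sees only its own states, has an exact pure Nash equilibrium for all large $N$, on every local graph with a common self-weight. For disjoint neighborhoods of size $n$ that are observed by their members, a modification of the mean-field equilibrium is an $O(n^{-2}+(nN)^{-1/2})$-Nash equilibrium.
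\end{abstract}

\section{Introduction}

Mean-field games (MFGs) replace a game among many small agents by the problem of one agent who faces the aggregate behavior of the rest \cite{hmc,ll}. Zaman, Bhatt and Ba\c{s}ar \cite{zbb} added two features of social networks to the linear-quadratic (LQ) version of this model. Agents are linked by a multigraph, so that each tracks a local average as well as the global one, and an outside adversary drives all their states through one common input. The main result of \cite{zbb} is that this adversarial MFG (A-MFG) has a unique mean-field equilibrium (MFE), and that the MFE is linear. It is derived for disjoint, homogeneously mixed neighborhoods and a deterministic adversary, under a Riccati condition that makes the adversary's problem concave when the agents do not react.

In this paper, we find the exact condition for existence and uniqueness when the agents do react, through their feedback policies. We then use the MFE to solve the finite game from which the A-MFG arises.

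\subsection{Motivating example}

Think of the states as opinions and of the adversary as a media outlet. A person whose opinion has moved cannot tell whether the cause was private or affected everybody. A private shift should be corrected in order to stay close to the others, whereas a common shift leaves consensus intact. If people correct strongly, the outlet can make all of them waste effort at little cost to itself. If the outlet is predictable, however, every surprise is private and strong correction is optimal. An equilibrium may therefore require an unpredictable outlet, and hence a random global opinion in an infinite population. Example~\ref{ex:random} exhibits this effect.

\subsection{Main results \& organization}
\noindent For a finite horizon and nondegenerate Gaussian noise, we prove the following.
\begin{enumerate}
\item Let the local graph consist of identical finite groups, each observed by its members and carrying arbitrary averaging weights, and let the adversary randomize. The A-MFG has exactly one MFE if and only if $S_t-C^\top\bar P_{t+1}C>0$ for all $t$, where $\bar P$ solves the game Riccati equation (Theorem~\ref{thm:main}). The condition of \cite{zbb} implies this one. In a scalar example the former requires a penalty $S_t>T^2/3$ over horizon $T$, while $S_t=2$ satisfies the latter for every $T$.
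\item Under this condition the agents' policies are affine and the attack is Gaussian. Both come from one convex program, and we determine exactly when the attack is deterministic (Theorem~\ref{thm:form}).
\item Under the same condition, the $N$-agent game with the information structure of \cite{zbb} has an \emph{exact} pure Nash equilibrium for all large $N$ (Theorem~\ref{thm:exact}). The local graph may be directed, sparse and overlapping, provided that all agents give the same weight to themselves.
\item For disjoint neighborhoods of equal size, observed by their members, we bound the Nash error of a modified MFE in terms of the neighborhood and population sizes (Theorem~\ref{thm:eps}).
\end{enumerate}
Finite-population guarantees and overlapping neighborhoods are the two extensions left open in \cite{zbb}.

\subsection{Related literature}

Apart from \cite{zbb}, the closest model is that of Huang and Huang \cite{hh}. They obtain robust $\varepsilon$-Nash equilibria against a common deterministic disturbance, also under an open-loop concavity hypothesis. Robust cooperative problems are treated in \cite{whz,baa,zlkb}, and MFGs with entropy-penalized uncertainty in \cite{dl}. The feedback saddle points of \cite{baa,zlkb} use the global mean-field as a feedback variable, and our agents do not observe it. Exact decentralized equilibria are constructed in \cite{wzfl} for finite LQ games without an adversary, and approximate ones in \cite{fc} for games with a partially observed major agent. Recent work on sparse or mixed local and global interactions \cite{nt,cr,zhang} has no adversary.

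Several of our tools are known. The Riccati condition is the classical one of state-feedback $H^\infty$ control \cite{bb}. Gaussian maximin strategies go back to \cite{bm,jam}. Our use of purified observations and of Gaussian laws with matching moments follows the pattern of \cite{tikk}. The convex program is a mixed $H^2/H^\infty$ problem, whose Lagrange multiplier acts as a disturbance covariance as in \cite{mkhh}. Identifying a law from linear conditional means, through a differential equation for its characteristic function, is an idea found in \cite{dy,avr}. Jointly controlled lotteries are from \cite{am}. The contributions here are the equivalence in Theorem~\ref{thm:main}, in particular the uniqueness of the law of the attack, and the finite-population results.

Section~\ref{sec:form} defines the two games. Section~\ref{sec:mfe} solves the A-MFG, Section~\ref{sec:fin} returns to finite populations, and Section~\ref{sec:conc} lists what remains open. Proofs of the lemmas and theorems are in the appendix.

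\section{Problem Formulation}\label{sec:form}

We recall the finite game of \cite{zbb} and then state its mean-field version without presupposing that the attack is deterministic.

\subsection{Adversarial LQ game over multigraphs}

For $t=0,\dots,T-1$, the state of agent $i$ obeys
\[
Z^i_{t+1}=AZ^i_t+BU^i_t+CV_t+W^i_t ,
\]
where $U^i$ is its control and $V$ is the adversary's control, or \emph{attack}. The vectors $Z^i_0\sim\Gs(\mu_0,\Sigma_0)$ and $W^i_t\sim\Gs(0,\Sigma_w)$ are independent and Gaussian. The following assumption is in force throughout.

\begin{assumption}
$\Sigma_0>0$ and $\Sigma_w>0$.
\end{assumption}

The local graph is given by weights $g_{ij}\ge0$ with $\sum_jg_{ij}=1$. Put $Y^i=\sum_jg_{ij}Z^j$ and $\bar Z^N=\frac1N\sum_jZ^j$. Disjoint neighborhoods of size $n$ correspond to $g_{ij}=1/n$ inside each neighborhood.

A symbol without a time index denotes a whole trajectory. Given weights $Q_t,\bar Q_t,\tilde Q_t\ge0$ for $t\le T$ and $R_t,S_t>0$ for $t<T$, let $\sQ,\bQ,\tQ,\sR,\sS$ be the corresponding block diagonal matrices. With $\|x\|^2_H=x^\top Hx$, agent $i$ minimizes
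\begin{multline}\label{eq:cost}
J^i_N=\EE\big[\|Z^i\|^2_{\sQ}+\|Z^i-\bar Z^N\|^2_{\bQ}+\|Z^i-Y^i\|^2_{\tQ}\\
+\|U^i\|^2_{\sR}-\|V\|^2_{\sS}\big],
\end{multline}
and the adversary maximizes $\frac1N\sum_iJ^i_N$. As in \cite{zbb}, $U^i_t$ is a Borel function of $Z^i_0,\dots,Z^i_t$, and $V_t$ is a Borel function of all states up to time $t$. Costs are well defined in $(-\infty,\infty]$ when $V$ is square integrable, and we consider only deviations with this property.

\begin{definition}\label{def:nash}
A policy profile with square-integrable controls is an $\varepsilon$-Nash equilibrium if neither an agent nor the adversary can gain more than $\varepsilon$ by changing its own policy. For $\varepsilon=0$ it is an (exact) Nash equilibrium.
\end{definition}

It is convenient to stack the dynamics. Let $(\sA x)_t=\sum_{s\le t}A^{t-s}x_s$, $\sB u=(0,Bu_0,\dots,Bu_{T-1})$ and $\sC v=(0,Cv_0,\dots,Cv_{T-1})$. Let $d=(\mu_0,0,\dots,0)$ and $\xi^i=(Z^i_0-\mu_0,W^i_0,\dots,W^i_{T-1})$, which has covariance $\Xi=\diag(\Sigma_0,\Sigma_w,\dots,\Sigma_w)$. Then
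\[
Z^i=\sA(D^i+\sB U^i),\qquad D^i=d+\sC V+\xi^i .
\]
A map is \emph{causal} if block $t$ of its value depends only on blocks $0,\dots,t$ of its argument. Since $D^i_{t+1}=Z^i_{t+1}-AZ^i_t-BU^i_t$, induction on $t$ shows that the policies of agent $i$ are exactly the causal Borel functions of $D^i$.

\subsection{Adversarial MFG over multigraphs}

In the mean-field setting there are infinitely many copies of a \emph{group} of $n\ge1$ agents with weights $(g_{ij})_{i,j\le n}$. Neighborhoods may overlap within a group. A policy $\mu$ gives each member's control as a causal Borel function of the group's states, or equivalently of $(D^1,\dots,D^n)$. Let $\Fs_t$ be generated by blocks $0,\dots,t$ of this vector. Agents observe neither $V$ nor the global mean-field (MF) $\bar Z$.

A single group is negligible to the adversary, so the attack is a square-integrable random vector $V$ independent of the group's noise. The MFs generated by $(\mu,V)$ are
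\begin{equation}\label{eq:cons}
Y^i=\sum_jg_{ij}Z^j,\qquad \bar Z=\frac1n\sum_j\EE[Z^j\mid V].
\end{equation}
Let $J^i$ be \eqref{eq:cost} with $\bar Z$ in place of $\bar Z^N$. For a deterministic attack $v$, let $\mathcal J(\mu,v)$ be the value of $\frac1n\sum_iJ^i$ with the MFs generated by $(\mu,v)$. It is $+\infty$ if the controls are not square integrable.

\begin{definition}\label{def:mfe}
A pair $(\mu,V)$ with square-integrable controls, together with processes $\bar Z$ and $Y^i$, is an MFE if it satisfies the following conditions.

\textbf{(1) Optimality.} Each $U^i$ minimizes $J^i$ over square-integrable $(\Fs_t)$-adapted controls, with the processes $V,\bar Z,Y^i$ held fixed. Moreover, $\mathcal J(\mu,v)\le\EE\,\mathcal J(\mu,V)$ for all $v$.

\textbf{(2) Consistency.} The MFs are given by \eqref{eq:cons}.
\end{definition}

Thus an agent takes its local MF as given, as in \cite{zbb}. Under any attack, $(D^1,\dots,D^n)$ has a strictly positive density. We therefore identify two MFEs if their policies agree Lebesgue almost everywhere and their attacks have the same law.

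\section{MFE Characterization}\label{sec:mfe}

We first reduce the A-MFG to a zero-sum game and show that equilibrium policies must be affine. We then decide when there is exactly one MFE and compute it.

\subsection{Equilibrium control policies}

Write $\bar\xi=\frac1n\sum_j\xi^j$, $\bar D=d+\sC V+\bar\xi$ and $\check\xi^i=D^i-\bar D=\xi^i-\bar\xi$. The family $\check\xi=(\check\xi^i)_i$ is independent of $(V,\bar\xi)$. For a causal Borel map $f$, put $X=\sA(\bar D+\sB f(\bar D))$ and
\begin{multline*}
L(f,V)=\EE\big[\|X\|^2_{\sQ}+\|X-\EE[X\mid V]\|^2_{\bQ}\\
+\|f(\bar D)\|^2_{\sR}-\|V\|^2_{\sS}\big],
\end{multline*}
with $L=+\infty$ if $f(\bar D)$ is not square integrable. Note that $L(f,V)$ is the integral of $v\mapsto L(f,v)$ against the law of $V$. A \emph{saddle point} is a pair with $L(f,V')\le L(f,V)\le L(f',V)$ for all $f'$ and $V'$.

\begin{lemma}\label{lem:red}
There are causal linear functions $\check U^1,\dots,\check U^n$ of $\check\xi$ such that $(\mu,V)$ is an MFE if and only if $U^i=f(\bar D)+\check U^i$ for all $i$, where $(f,V)$ is a saddle point of $L$. In that case $\bar Z=\EE[X\mid V]$.

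If $g_{ij}\equiv1/n$, then $Y^i=X$ and $\check U^i_t=-\check K_t(Z^i_t-Y^i_t)$, where $\check K_t$ is the LQ regulator gain of $(A,B)$ for the weights $Q_t+\bar Q_t+\tilde Q_t$ and $R_t$.
\end{lemma}

\begin{lemma}\label{lem:aff}
If $V$ is Gaussian, the unique minimizer of $L(\cdot,V)$ is affine. In every saddle point $(f,V)$, whether or not $V$ is Gaussian, $f$ is affine.
\end{lemma}

Neither lemma needs a Riccati condition. The local weights enter only through $\check U^i$, which the adversary cannot influence.

\subsection{Equilibrium MF analysis and equilibrium policies}

Starting from $\bar P_T=Q_T$, define
\begin{align*}
E_t&=I+(BR_t^{-1}B^\top-CS_t^{-1}C^\top)\bar P_{t+1},\\
\bar P_t&=Q_t+A^\top\bar P_{t+1}E_t^{-1}A .
\end{align*}
Our condition is
\begin{equation}\label{eq:H}
\Delta_t:=S_t-C^\top\bar P_{t+1}C>0,\qquad t=T-1,\dots,0. \tag{H}
\end{equation}
It is checked backwards in time, and $E_t$ is invertible as long as it holds (Lemma~\ref{lem:ric} in the appendix). If \eqref{eq:H} fails, let $\tau$ be the largest index at which it does. We say that it \emph{fails strictly} if $\Delta_\tau$ has a negative eigenvalue.

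\begin{theorem}\label{thm:main}
For every group size $n$, all weights $(g_{ij})$ and every $\mu_0$, the A-MFG has exactly one MFE if and only if \eqref{eq:H} holds. If \eqref{eq:H} fails, there is either no MFE or a continuum of them. If it fails strictly, there is none.
\end{theorem}

Uniqueness is the delicate part. The adversary may be indifferent over a whole affine subspace of attacks, so concavity does not identify its strategy. We show that just one law on that subspace makes the agents' policy optimal.

To describe the MFE under \eqref{eq:H}, let $z^*_0=\mu_0$ and
\begin{equation}\label{eq:mean}
\begin{gathered}
z^*_{t+1}=E_t^{-1}Az^*_t,\qquad
u^*_t=-R_t^{-1}B^\top\bar P_{t+1}z^*_{t+1},\\
v^*_t=S_t^{-1}C^\top\bar P_{t+1}z^*_{t+1}.
\end{gathered}
\end{equation}
For a causal matrix $\Phi$, the closed-loop map $\sF_\Phi=\sA(I+\sB\Phi)$ is causal and has a causal inverse. Set
\begin{gather*}
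\Pi_\Phi=\sF_\Phi^\top\sQ\sF_\Phi+\Phi^\top\sR\Phi,\qquad M(\Phi)=\sC^\top\Pi_\Phi\sC,\\
h(\Phi)=\tr\big[(\Pi_\Phi+\sF_\Phi^\top\bQ\sF_\Phi)\Xi\big].
\end{gather*}
Here $h$ measures the cost of noise and $M$ the cost of an unexpected attack. Consider the convex program
\begin{equation}\label{eq:sdp}
\min_{\Phi\ \mathrm{causal}}h(\Phi)\quad\text{subject to}\quad M(\Phi)\le\sS .
\end{equation}
A \emph{multiplier} for a solution $\Phi^*$ is a matrix $\Lambda\ge0$ such that $\tr\Lambda(\sS-M(\Phi^*))=0$ and $\Phi^*$ minimizes $h+\tr\Lambda M$ over causal matrices. The unconstrained minimizer $\Phi^\circ$ of $h$ is the LQ regulator for the weights $Q_t+\bar Q_t$ and $R_t$. Denote its gains by $K_t$.

\begin{theorem}\label{thm:form}
Under \eqref{eq:H}, program \eqref{eq:sdp} has a unique solution $\Phi^*$ and a unique multiplier $\Lambda$. The MFE is
\begin{align*}
V&\sim\Gs(v^*,\Lambda/n),\\
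U^i&=u^*+\Phi^*(\bar D-d-\sC v^*)+\check U^i,\\
\bar Z&=z^*+\sF_{\Phi^*}\sC(V-v^*).
\end{align*}
The attack, or equivalently the global MF, is deterministic if and only if $M(\Phi^\circ)\le\sS$.
\end{theorem}

The trajectory $z^*$ is the global MF found in \cite{zbb}. In general it is only the mean of $\bar Z$. The covariance of $\bar Z$ is proportional to $1/n$ and does not otherwise depend on the local graph.

For $g_{ij}\equiv1/n$, with $(\check\sK x)_t=\check K_tx_t$, the policy reads
\begin{equation}\label{eq:pol}
U^i=u^*+\Phi\sF_\Phi^{-1}(Y^i-z^*)-\check\sK(Z^i-Y^i)
\end{equation}
with $\Phi=\Phi^*$. In the deterministic case it is Markov:
\[
U^i_t=u^*_t-K_t(Y^i_t-z^*_t)-\check K_t(Z^i_t-Y^i_t).
\]
In contrast to \cite[Thm.~4]{zbb}, the gain $K_t$ does not involve $C$ or $S_t$, because the adversary does not respond to a single neighborhood.

\begin{remark}
Let $g_{ij}\equiv1/n$, and let agent $i$ observe only $(Z^i,Y^i)$, as in the A-MFG of \cite{zbb}. Both theorems then hold for equilibria in which the agents share one affine policy, with arbitrary deviations allowed. Indeed, every MFE has this form by Lemmas~\ref{lem:red} and~\ref{lem:aff}. Conversely, under such a policy $(Z^i,Y^i)$ generates the same filtration as $(\bar D,\check\xi^i)$. The gradient $\gamma^i$ in \eqref{eq:foc} below is an affine function of $(V,\bar\xi)$ plus a linear function of $\check\xi^i$. Since $\check\xi$ is independent over time and of $(V,\bar\xi)$, the variable $\EE[\gamma^i_t\mid\Fs_t]$ is known to agent $i$. The optimality conditions for the two information structures therefore coincide.
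\end{remark}

\subsection{Comparison with the open-loop condition}

The hypothesis of \cite{zbb} is
\begin{equation}\label{eq:old}
S_t-C^\top\hat P_{t+1}C>0\quad\text{for all }t,
\end{equation}
where $\hat P$ is $\bar P$ computed with $B=0$. Taking $u=0$ in the min-max problem \eqref{eq:stage} below gives $\bar P_t\le\hat P_t$ by backward induction. Hence \eqref{eq:old} implies \eqref{eq:H}. In the two scalar examples that follow, $A=B=C=R_t=\Sigma_0=\Sigma_w=1$ and $S_t=s$.

\begin{example}
Let $Q_t=1$. Under \eqref{eq:old}, the attack $v\equiv1$ must be unprofitable against zero control from a zero state (Lemma~\ref{lem:ric}(b) with $B=0$). Thus $\sum_{t\le T}t^2<sT$, which forces $s>T^2/3$. On the other hand, if $s\ge2$ and $\bar P_{t+1}<2$, then $\bar P_t\le1+\bar P_{t+1}/(1+\bar P_{t+1}/2)<2$. So \eqref{eq:H} holds for every horizon once $s\ge2$. For $s\ge8$ the MFE is even deterministic. Indeed $K_t\in[\frac12,1)$, so the response $x_{t+1}=(1-K_t)x_t+v_t$ with $x_0=0$ has $|x|\le2|v|$, and $M(\Phi^\circ)\le8I$.
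\end{example}

\begin{example}\label{ex:random}
Let $T=2$, $Q_t=0$, $\bar Q_0=\bar Q_1=0$ and $\bar Q_2=1$. Both conditions hold for all $s>0$. Let $-\phi$ be the entry of $\Phi$ that maps $\bar D_1$ to the control at time $1$. Then $M=\diag(\phi^2,0)$, and $h$ is $\phi^2+(1-\phi)^2$ plus terms free of $\phi$. Therefore
\[
\phi^*=\min\{\tfrac12,\sqrt s\},\quad \operatorname{Var}V_0=\tfrac1n\max\{0,s^{-1/2}-2\}.
\]
For $s<1/4$ no MFE has a deterministic attack. The open-loop analysis of \cite{zbb} freezes the agents' controls when the adversary deviates. When their feedback policies are frozen instead, \eqref{eq:old} does not guarantee a deterministic equilibrium.
\end{example}

\section{Equilibria of the Finite Population Game}\label{sec:fin}

We now return to Definition~\ref{def:nash}. The adversary sees the sampling error of the population and can exploit it. In turn, each agent can influence the adversary through its own state.

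\begin{theorem}\label{thm:exact}
Assume \eqref{eq:H} and fix $g\in[0,1]$. There is $N_0$ such that, for every $N\ge N_0$ and every local graph with $g_{ii}=g$ for all $i$, the $N$-agent game has an exact Nash equilibrium in pure policies. All agents use the same affine function of their own history, and the attack is Gaussian. Neither $N_0$ nor the policies depend on the off-diagonal weights. As $N\to\infty$, the agents' policy and the law of the attack converge to the MFE for $n=1$, with $\bar Q_t$ replaced by $\bar Q_t+(1-g)^2\tilde Q_t$.

If instead \eqref{eq:H} fails strictly, there is no $\varepsilon$-Nash equilibrium for any $N$, any local graph and any $\varepsilon<\infty$.
\end{theorem}

The case $g=1/n$ covers neighborhoods of size $n$ that contain their owner and overlap arbitrarily. The case $g=0$ covers all loopless local graphs, whatever their degrees.

When agents observe their neighborhoods, the MFE gives explicit approximate equilibria. Under \eqref{eq:H}, the $H^\infty$ state feedback defines a causal $\Phi^\infty$ with $M(\Phi^\infty)<\sS$ (Lemma~\ref{lem:ric}). Put $\Phi_\rho=(1-\rho)\Phi^*+\rho\Phi^\infty$.

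\begin{theorem}\label{thm:eps}
Assume \eqref{eq:H}. Let the $N$ agents form disjoint neighborhoods of size $n$ with weights $1/n$. Let each agent observe the states in its neighborhood, and let the adversary randomize privately. Suppose that $V\sim\Gs(v^*,\Lambda/n)$ is drawn independently of the noise and that the agents use \eqref{eq:pol} with $\Phi=\Phi_\rho$, $\rho=\sqrt{n/N}$. Then an agent can gain at most $c(n^{-2}+N^{-1})$ and the adversary at most $c(nN)^{-1/2}$, where $c$ does not depend on $n$ or $N$.

If $M(\Phi^\circ)<\sS$, the unmodified MFE ($\rho=0$) is a $c(n^{-2}+N^{-1})$-Nash equilibrium.
\end{theorem}

The shift towards $\Phi^\infty$ makes the adversary's problem strictly concave, which limits what it can gain from the sampling error.

\section{Conclusion}\label{sec:conc}

With nondegenerate noise, feedback policies and randomized attacks, the A-MFG over multigraphs has a unique equilibrium exactly under the $H^\infty$ condition \eqref{eq:H}. If the regulator that the agents would otherwise choose is too sensitive to attacks, the adversary creates Gaussian common noise and the global MF cannot be computed in advance. The same condition yields exact equilibria in large finite populations with a common self-weight.

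We have not proved uniqueness in the finite game, nor that the rates in Theorem~\ref{thm:eps} are optimal. Exact equilibria for small populations, for unequal self-weights, or with observation of overlapping neighborhoods are also left open.

\section*{Appendix}

We write $x_{\le t}$ for blocks $0,\dots,t$ of $x$. The noise-free cost is
\[
q(u,v)=\|\sA(d+\sB u+\sC v)\|^2_{\sQ}+\|u\|^2_{\sR}-\|v\|^2_{\sS},
\]
and $q_0$ denotes $q$ with $d=0$. Both are strictly convex in $u$, and
\begin{equation}\label{eq:qM}
q_0(\Phi\sC e,e)=e^\top(M(\Phi)-\sS)e .
\end{equation}
If $f$ is affine with linear part $\Phi$, then $X-\EE[X\mid V]=\sF_\Phi\bar\xi$. Since $\bar\xi$ has covariance $\Xi/n$,
\begin{equation}\label{eq:Laff}
L(f,V)=\EE\,q\big(f(d+\sC V),V\big)+h(\Phi)/n .
\end{equation}
This depends on $V$ only through its first two moments.

The next lemma collects classical facts \cite{bb} in the form we need.

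\begin{lemma}\label{lem:ric}
(a) If $\bar P_{t+1}\ge0$ and $\Delta_t>0$, then $E_t$ is invertible and $\bar P_t\ge0$.

(b) Under \eqref{eq:H}, $(u^*,v^*)$ is a stationary point of $q$, and some causal $\Phi^\infty$ satisfies $M(\Phi^\infty)<\sS$.

(c) If \eqref{eq:H} fails, then for every vector $w$ there is an attack $e^w$, with $e^w_t=0$ for $t<\tau$ and $e^w_\tau=w$, such that
\[
\min\{q_0(u,e^w):u_{\le\tau}=0\}=-w^\top\Delta_\tau w .
\]
\end{lemma}

\begin{proof}
(a) With $x^+=Ax+Bu+Cv$, the function
\begin{equation}\label{eq:stage}
\|x\|^2_{Q_t}+\|u\|^2_{R_t}-\|v\|^2_{S_t}+\|x^+\|^2_{\bar P_{t+1}}
\end{equation}
is strictly convex in $u$ and strictly concave in $v$. It thus has a unique stationary point $(u_t(x),v_t(x))$, which is linear in $x$ and is a saddle point. Stationarity means
\[
R_tu=-B^\top\bar P_{t+1}x^+,\qquad S_tv=C^\top\bar P_{t+1}x^+,
\]
and gives $E_tx^+=Ax$. A nonzero vector in $\ker E_t$ would give a nonzero stationary point for $x=0$, so $E_t$ is invertible. The matrix $\bar P_t$ is symmetric because $E_t^\top\bar P_{t+1}=\bar P_{t+1}E_t$. Substitution shows that the saddle value is $x^\top\bar P_tx$. It is at least the value at $(u_t(x),0)$, which is nonnegative.

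(b) The co-state $p_t=\bar P_tz^*_t$ satisfies $p_T=Q_Tz^*_T$ and $p_t=Q_tz^*_t+A^\top p_{t+1}$. Hence at $(u^*,v^*)$,
\begin{align*}
\tfrac12\nabla_{u_t}q&=R_tu^*_t+B^\top p_{t+1}=0,\\
\tfrac12\nabla_{v_t}q&=C^\top p_{t+1}-S_tv^*_t=0 .
\end{align*}
At $u=u_t(x)$, expression \eqref{eq:stage} equals $\|x\|^2_{\bar P_t}-\|v-v_t(x)\|^2_{\Delta_t}$. Let $\Phi^\infty$ represent the feedback $u_t(\cdot)$, and let $x$ be its response to an attack $e$ from $x_0=0$. Summing over $t$ gives
\[
q_0(\Phi^\infty\sC e,e)=-\sum_t\|e_t-v_t(x_t)\|^2_{\Delta_t}.
\]
For $e\ne0$ this is negative, since $x_t=0$ at the first $t$ with $e_t\ne0$. Now use \eqref{eq:qM}.

(c) For $t>\tau$, define $u_t$ and $e^w_t$ by \eqref{eq:mean}, started from the state $Cw$ at time $\tau+1$, and put $u_{\le\tau}=0$. As in (b), $\nabla_{u_t}q_0(u,e^w)=0$ for $t>\tau$, so $u$ attains the minimum. Summing the saddle values gives $q_0(u,e^w)=\|Cw\|^2_{\bar P_{\tau+1}}-\|w\|^2_{S_\tau}$.
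\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:red}]
Fix $V$ and a square-integrable function $\bar Z$ of $V$. By convexity, the agents' controls are optimal if and only if $\EE[\gamma^i_t\mid\Fs_t]=0$ for all $i,t$, where
\begin{multline}\label{eq:foc}
\gamma^i=\sR U^i+(\sA\sB)^\top\big[\sQ Z^i+\bQ(Z^i-\bar Z)\\+\tQ(Z^i-Y^i)\big].
\end{multline}
We solve this system with $Y^i=\sum_jg_{ij}Z^j$.

It has at most one solution. To see this, put $H=\sR+(\sA\sB)^\top(\sQ+\bQ)\sA\sB>0$ and $\tilde H=(\sA\sB)^\top\tQ\sA\sB\ge0$. The difference $(\delta^i)$ of two solutions satisfies
\begin{equation}\label{eq:max}
\EE\|\delta^i\|^2_H+\EE\|\delta^i\|^2_{\tilde H}=\sum_jg_{ij}\EE[\delta^{i\top}\tilde H\delta^j].
\end{equation}
For an index $i$ that maximizes $\EE\|\delta^i\|^2_{\tilde H}$, the Cauchy--Schwarz inequality gives $\delta^i=0$. So the maximum is zero, and \eqref{eq:max} gives $\delta^j=0$ for all $j$.

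We build the solution in two parts. First let $\check\gamma^i$ be \eqref{eq:foc} with controls $\check U^i$, states $\check Z^i=\sA(\check\xi^i+\sB\check U^i)$ and $\bar Z=0$. Seek $\check U^i$ in the finite-dimensional space of causal linear functions of $\check\xi$, with each $\check\gamma^i$ orthogonal in $L^2$ to that space. This is a square linear system. Solutions of its homogeneous version satisfy \eqref{eq:max} and so vanish, and hence the system is solvable. By Gaussianity and the independence of $\check\xi$ from $\bar D$, we get $\EE[\check\gamma^i_t\mid\Fs_t]=0$.

Second, let $f$ minimize the coercive quadratic functional $\EE[\|X\|^2_{\sQ}+\|X-\bar Z\|^2_{\bQ}+\|f(\bar D)\|^2_{\sR}]$. It is characterized by
\begin{equation}\label{eq:foc2}
\begin{gathered}
\EE[\gamma_t\mid\bar D_{\le t}]=0\quad\text{for all }t,\\
\gamma=\sR f(\bar D)+(\sA\sB)^\top[\sQ X+\bQ(X-\bar Z)].
\end{gathered}
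\end{equation}
By independence, also $\EE[\gamma_t\mid\Fs_t]=0$. The controls $U^i=f(\bar D)+\check U^i$ give $Z^i=X+\check Z^i$. Since $\sum_jg_{ij}=1$, they give $\gamma^i=\gamma+\check\gamma^i$, so they are the unique solution.

For controls of this form, consistency reads $\bar Z=\EE[X\mid V]$. With this $\bar Z$, the vector $2\gamma$ is the gradient of the strictly convex functional $L(\cdot,V)$. Thus agent optimality and consistency together say that $U^i=f(\bar D)+\check U^i$ with $f$ minimizing $L(\cdot,V)$. This identity holds Lebesgue almost everywhere, and hence under every attack $v$. The terms $\check U^i,\check Z^i$ are centered, independent of $\bar\xi$ and unaffected by $v$. Therefore $\mathcal J(\mu,v)=L(f,v)+\text{const}$, which proves the equivalence.

If $g_{ij}\equiv1/n$, the feedback $\check U^i_t=-\check K_t\check Z^i_t$ gives $\sum_i\check Z^i=0$. Then $\check\gamma^i$ is half the gradient of the stated regulator problem, whose noise $\check\xi^i$ is independent over time. So this feedback solves the first system, and $Y^i=X$.
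\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:aff}]
Let $V$ be Gaussian, and let $f$ minimize $L(\cdot,V)$ among causal affine maps. Then $\gamma_t$ is centered, uncorrelated with $\bar D_{\le t}$, and jointly Gaussian with it. So \eqref{eq:foc2} holds, and $f$ is the unique minimizer among all causal maps.

Now let $(f,V)$ be any saddle point. Let $V'$ be Gaussian with the first two moments of $V$, and let $f'$ be the affine minimizer of $L(\cdot,V')$. By \eqref{eq:Laff},
\[
L(f,V')\le L(f,V)\le L(f',V)=L(f',V').
\]
Hence $f=f'$ almost everywhere.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:form}]
By Lemma~\ref{lem:red} it suffices to study saddle points of $L$. For affine $f$ with linear part $\Phi$, and $\bar Z=\EE[X\mid V]$, the vector in \eqref{eq:foc2} has the form
\begin{equation}\label{eq:G}
\gamma=\gamma^0+GV+G'\bar\xi,\qquad Ge=\tfrac12(\nabla_uq_0)(\Phi\sC e,e),
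\end{equation}
where $\gamma^0,G,G'$ depend only on $f$.

\emph{Step 1: existence under \eqref{eq:H}.}
The function $h$ is strongly convex, and $e^\top M(\cdot)e$ is convex for each $e$. By Lemma~\ref{lem:ric}(b), program \eqref{eq:sdp} is strictly feasible. So it has a unique solution $\Phi^*$, and Slater's condition yields a multiplier $\Lambda$ \cite[\S5.9]{bv}. Let $V^*\sim\Gs(v^*,\Lambda/n)$. For $f(\bar D)=u+\Phi(\bar D-d-\sC v^*)$, equations \eqref{eq:qM} and \eqref{eq:Laff} give
\[
L(f,V^*)=q(u,v^*)+\tfrac1n\big[h(\Phi)+\tr\Lambda(M(\Phi)-\sS)\big].
\]
This is minimized by the map $f^*$ with $(u,\Phi)=(u^*,\Phi^*)$. By Lemma~\ref{lem:aff}, $f^*$ is the unique minimizer of $L(\cdot,V^*)$. Since $(u^*,v^*)$ is stationary for $q$,
\begin{equation}\label{eq:adv}
L(f^*,v^*+e)=L(f^*,v^*)-e^\top(\sS-M(\Phi^*))e .
\end{equation}
The best attacks against $f^*$ are therefore those supported on $v^*+\Es$, where $\Es=\ker(\sS-M(\Phi^*))$. The attack $V^*$ is one of them, because $\tr\Lambda(\sS-M(\Phi^*))=0$. So $(f^*,V^*)$ is a saddle point.

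\emph{Step 2: uniqueness of the policy.}
For any saddle point $(f,V)$,
\begin{equation}\label{eq:chain}
L(f,V^*)\le L(f,V)\le L(f^*,V)\le L(f^*,V^*).
\end{equation}
Hence $f=f^*$, and then $V-v^*\in\Es$ almost surely. For $f^*$, stationarity turns \eqref{eq:G} into $\gamma=G(V-v^*)+G'\bar\xi$.

\emph{Step 3: an injectivity property.}
We claim that, for each $k=1,\dots,T$, the linear map
\[
e\mapsto\big((\sC e)_{\le k-1},\ ((Ge)_t)_{k\le t<T}\big)
\]
is injective on $\Es$. Suppose that it vanishes at $e\in\Es$. By causality, the controls $\Phi^*\sC e$ and $\Phi^\infty\sC e$ both vanish up to time $k-1$. Since $(Ge)_t=0$ for $t\ge k$, the first one minimizes $q_0(\cdot,e)$ among all such controls. By \eqref{eq:qM},
\[
0=e^\top(M(\Phi^*)-\sS)e\le e^\top(M(\Phi^\infty)-\sS)e .
\]
As $M(\Phi^\infty)<\sS$, this forces $e=0$.

\emph{Step 4: uniqueness of the law of the attack.}
Let $(f^*,V)$ be a saddle point. Put $e=V-v^*$, $x=\sC e$ and $\varphi(\theta)=\EE\exp(\ii\theta^\top x)$, a continuously differentiable function. If $\theta$ is supported on blocks $0,\dots,t$ with $t<T$, then \eqref{eq:foc2} gives
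\[
\EE\big[(Ge+G'\bar\xi)_t\exp(\ii\theta^\top(x+\bar\xi))\big]=0 .
\]
The vector $\bar\xi$ is independent of $e$. Being Gaussian, it satisfies $\EE[\bar\xi\exp(\ii\theta^\top\bar\xi)]=\frac{\ii}{n}\Xi\theta\,\EE\exp(\ii\theta^\top\bar\xi)$, and the last expectation is nonzero. Dividing by it,
\begin{equation}\label{eq:cf}
\EE\big[(Ge)_t\exp(\ii\theta^\top x)\big]=-\tfrac{\ii}{n}(G'\Xi\theta)_t\,\varphi(\theta).
\end{equation}

We show by induction on $k$ that $\varphi(\theta)$ is the same for all saddle points when $\theta$ is supported on blocks $0,\dots,k$. For $k=0$ it equals $1$, because $x_0=0$. Let $k\ge1$ and fix such a $\theta$. By Step~3 there are vectors $\alpha_s,\beta_t$, not depending on the law of $V$, with
\[
\theta_k^\top(\sC e)_k=\sum_{s<k}\alpha_s^\top(\sC e)_s+\sum_{k\le t<T}\beta_t^\top(Ge)_t
\]
for all $e\in\Es$. Put $\omega=(-\alpha_0,\dots,-\alpha_{k-1},\theta_k,0,\dots,0)$ and $\theta(r)=\theta-(1-r)\omega$. Then $\omega^\top x=\sum_t\beta_t^\top(Ge)_t$ almost surely. Each $\theta(r)$ is supported on blocks $0,\dots,k$, so \eqref{eq:cf} gives
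\[
\frac{d}{dr}\varphi(\theta(r))=\frac1n\sum_{k\le t<T}\beta_t^\top(G'\Xi\theta(r))_t\;\varphi(\theta(r)).
\]
This scalar linear equation determines $\varphi(\theta)=\varphi(\theta(1))$ from $\varphi(\theta(0))$. Since $\theta(0)$ is supported on blocks $0,\dots,k-1$, the induction is complete.

The law of $\sC e$ is thus unique. On $\Es$ we have $e=\sS^{-1}\sC^\top\Pi_{\Phi^*}\sC e$, so the law of $V$ is unique too.

\emph{Step 5: the rest of Theorem~\ref{thm:form}.}
Every multiplier gives a saddle point, so $\Lambda$ is unique. The formulas follow from Lemma~\ref{lem:red} and $X=z^*+\sF_{\Phi^*}(\bar D-d-\sC v^*)$. Since $\sF_{\Phi^*}\sC$ is injective on $\Es$, the MF $\bar Z$ is deterministic exactly when $V$ is, that is, when $\Lambda=0$. Finally, zero is a multiplier exactly when $\Phi^\circ$ is feasible for \eqref{eq:sdp}.

\emph{Step 6: necessity of \eqref{eq:H}.}
Suppose that \eqref{eq:H} fails and that $(f,V)$ is a saddle point. By Lemma~\ref{lem:aff}, $f$ is affine, say with linear part $\Phi$. The quadratic function $v\mapsto L(f,v)$ is bounded above, so $M(\Phi)\le\sS$. Take any $w\ne0$ with $w^\top\Delta_\tau w\le0$. The control $\Phi\sC e^w$ vanishes up to time $\tau$, so Lemma~\ref{lem:ric}(c) gives
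\[
0\ge q_0(\Phi\sC e^w,e^w)\ge-w^\top\Delta_\tau w\ge0 .
\]
If \eqref{eq:H} fails strictly, a suitable $w$ makes this a contradiction.

Otherwise equality holds throughout, with two consequences. First, for each $v$ the function $r\mapsto L(f,v+re^w)$ is affine and bounded above, hence constant. Second, $\Phi\sC e^w$ attains the minimum in Lemma~\ref{lem:ric}(c), so $(Ge^w)_t=0$ for $t>\tau$.

Let $V'=V+\chi e^w$, where $\chi$ is an independent centered Gaussian scalar. By the first consequence, $V'$ is a best attack against $f$. By \eqref{eq:G}, passing to $V'$ adds $\chi Ge^w$ to $\gamma$. For $t\le\tau$, the history $\bar D_{\le t}$ is unchanged and independent of $\chi$, so \eqref{eq:foc2} persists. For $t>\tau$, the block $\gamma_t$ is unchanged and $\EE[\gamma_t\mid\bar D_{\le t},\chi]=0$. The new history is a function of $(\bar D_{\le t},\chi)$, so \eqref{eq:foc2} persists again. Thus $(f,V')$ is a saddle point, and different variances of $\chi$ give different laws.
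\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Assume \eqref{eq:H}. In this proof $L$ is defined with $n=1$ and with $\bQ$ replaced by $\bQ_\infty=\bQ+(1-g)^2\tQ$. Condition \eqref{eq:H} does not involve $\bQ$, so $L$ has a unique saddle point $(f^*,V^*)$. Put $\Gamma^*=\EE[V^*V^{*\top}]$, $\epsilon=N^{-1/2}$ and $\zeta=\epsilon\sum_j\xi^j\sim\Gs(0,\Xi)$.

\emph{Step 1: candidate policies.}
All agents use a causal affine map $f(D)=u+\Phi D$, which we identify with $(u,\Phi)$. Let $\As$ be the closed convex set of triples $a=(v,\Psi,\Gamma)$ with $\Psi$ causal, $\Gamma$ symmetric and
\[
\Omega:=\Gamma-vv^\top-\Psi\Xi\Psi^\top\ge0 .
\]
Until Step~5, give the adversary a private vector $\eta\sim\Gs(0,\Omega)$. It plays
\begin{align*}
V&=v+\eta+\epsilon\Psi\textstyle\sum_j\hat\xi^j,\\
\hat\xi^j&=\sF_\Phi^{-1}(Z^j-\sA\sB u)-d-\sC V .
\end{align*}
This is a valid policy, because $\hat\xi^j_t$ uses only states up to time $t$ and attacks before time $t$. If agent $j$ follows $f$, then $\hat\xi^j=\xi^j$, whatever the others do. If all agents follow $f$, the attack is $V^\circ=v+\eta+\Psi\zeta$, which has mean $v$ and second moment $\Gamma$.

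Write $L(f,a)$ for \eqref{eq:Laff} evaluated at these two moments. It is convex in $f$ and affine in $a$. All $O(\cdot)$ terms below are uniform over bounded sets of $(f,a)$ with $a\in\As$.

\emph{Step 2: deviations of the adversary.}
Let all agents follow $f$. The differences $Z^i-Z^j$ and $U^i-U^j$ then do not depend on the attack. The population averages of the controls and states are $f(D')$ and $\sF_\Phi D'+\sA\sB u$, where $D'=d+\sC V+\epsilon\zeta$. To an arbitrary policy of the adversary, associate
\[
a'=(v',\Psi',\Gamma')=\big(\EE V,\ \EE[V\zeta^\top]\Xi^{-1},\ \EE[VV^\top]\big).
\]
The matrix $\Psi'$ is causal, since $V_t$ is independent of the blocks of $\zeta$ after $t$. The corresponding $\Omega'$ is the covariance of $V-\Psi'\zeta$. Hence $a'\in\As$, and the candidate policy has $a'=a$. Up to a term that does not depend on the adversary's policy, the average cost is
\[
L_N(f,a')=L(f,a')+2\epsilon\tr(\sC^\top\Pi_\Phi\Xi\Psi'^\top).
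\]
So the candidate is a best response whenever $a$ maximizes the affine function $L_N(f,\cdot)$ over $\As$.

\emph{Step 3: deviations of an agent.}
Let agent $i$ use any policy, and put $\delta=U^i-f(D^i)$. Then $Z^i=\sF_\Phi D^i+\sA\sB(u+\delta)$, so $\hat\xi^i=\xi^i+(I+\sB\Phi)^{-1}\sB\delta$. With $\Theta=\Psi(I+\sB\Phi)^{-1}\sB$ and $D^\circ=d+\sC V^\circ+\xi^i$, we get
\begin{equation}\label{eq:infl}
V=V^\circ+\epsilon\Theta\delta,\qquad D^i=D^\circ+\epsilon\sC\Theta\delta .
\end{equation}
Block $t$ of $\sC\Theta\delta$ involves only earlier blocks of $\delta$. By induction, $\delta$ is a causal function of $D^\circ$. For a deviation of finite cost it is square integrable.

For $j\ne i$ we have $Z^i-Z^j=\sF_\Phi(\xi^i-\xi^j)+\sA\sB\delta$. Since $\delta$ is a function of $(\xi^i,\zeta,\eta)$, the matrix $\EE[\delta\xi^{j\top}]$ is the same for all $j\ne i$. Let $\xi^{-i}$ be the average of these $\xi^j$, and let $\bQ_N=(1-\frac1N)^2\bQ+(1-g)^2\tQ$. Using $\sum_{j\ne i}g_{ij}=1-g$, we find that, up to a term free of $\delta$,
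\begin{multline*}
J^i_N=\EE\big[\|\sF_\Phi D^i+\sA\sB(u+\delta)\|^2_{\sQ}+\|f(D^i)+\delta\|^2_{\sR}\\
-\|V\|^2_{\sS}+\|\sF_\Phi(\xi^i-\xi^{-i})+\sA\sB\delta\|^2_{\bQ_N}\big].
\end{multline*}
The off-diagonal weights have disappeared. After substitution of \eqref{eq:infl}, the change in cost is
\[
2\EE[(\gamma^{(N)})^\top\delta]+\EE[\delta^\top H_N\delta].
\]
Here $H_N$ is deterministic with $H_N\ge\sR-O(\epsilon)I$. The vector $\gamma^{(N)}$ is affine in $(V^\circ,\xi^i,\xi^{-i})$, and it differs by $O(\epsilon)$ in $L^2$ from
\[
\sR f(D^\circ)+(\sA\sB)^\top\big[\sQ(\sF_\Phi D^\circ+\sA\sB u)+\bQ_\infty\sF_\Phi\xi^i\big].
\]
Define $b_N(f,a)$ by $\langle b_N,f'\rangle=2\EE[(\gamma^{(N)})^\top f'(D^\circ)]$ for all causal affine $f'$. It is a polynomial in $(f,a)$ and does not depend on $i$. If $V^\circ$ and $\xi^i$ were independent, the last display would be the vector $\gamma$ of \eqref{eq:foc2}. Their cross-covariance is $\epsilon\Psi\Xi$, and only first and second moments enter $b_N$. Therefore
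\[
b_N(f,a)=\nabla_fL(f,a)+O(\epsilon).
\]
If $b_N(f,a)=0$, joint Gaussianity gives $\EE[\gamma^{(N)}_t\mid D^\circ_{\le t}]=0$ for all $t$. If also $H_N\ge0$, no deviation is profitable.

\emph{Step 4: a fixed point.}
Let $\Bs$ be the closed unit ball around $f^*$ in the space of causal affine maps, and let $\As_1=\{a\in\As:\tr\Gamma\le\tr\Gamma^*+1\}$. Both sets are compact and convex. Apply Brouwer's theorem to the map that sends $(f,a)$ to the Euclidean projection of $(f-b_N,\,a+\nabla_aL_N)$ onto $\Bs\times\As_1$. A fixed point $(f_N,a_N)$ satisfies
\begin{align*}
\langle b_N(f_N,a_N),f'-f_N\rangle&\ge0&&\text{for }f'\in\Bs,\\
L_N(f_N,a_N)-L_N(f_N,a')&\ge0&&\text{for }a'\in\As_1 .
\end{align*}
Any limit point $(f,a)$ as $N\to\infty$ is therefore a saddle point of $L$ on $\Bs\times\As_1$. The chain \eqref{eq:chain} holds with $a$ and $(v^*,0,\Gamma^*)$ in place of $V$ and $V^*$. It gives $f=f^*$ and $L(f^*,a)=L(f^*,V^*)$. So the Gaussian attack with the moments of $a$ is a best attack against $f^*$.

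Moreover, $f^*$ minimizes the convex function $L(\cdot,a)$ on a ball centered at $f^*$, and hence over all causal affine maps. By Lemma~\ref{lem:aff}, $f^*$ and this Gaussian attack form a saddle point of $L$. Uniqueness now gives $(v,\Gamma)=(v^*,\Gamma^*)$.

Thus $(f_N,v_N,\Gamma_N)\to(f^*,v^*,\Gamma^*)$. For large $N$, the point $f_N$ is interior to $\Bs$, so $b_N(f_N,a_N)=0$. The trace constraint is slack, so $a_N$ maximizes $L_N(f_N,\cdot)$ locally on the convex set $\As$, and hence globally. Also $H_N>0$. By Steps~2 and~3 the profile is a Nash equilibrium.

\emph{Step 5: removing the private randomness.}
Let $N\ge8$. For $k=1,\dots,4$, apply to the first coordinate of $Z^{2k}_0-Z^{2k-1}_0$ its own distribution function, which gives a uniform variable $\nu_k$. Let $\nu=\sum_k\nu_k \bmod 1$. The adversary now takes for $\eta$ a Borel function of $\nu$ with law $\Gs(0,\Omega)$. Its policy is then pure.

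For any agents $i,j,l$, some pair $\{2k-1,2k\}$ contains none of them. By Gaussianity, the corresponding $\nu_k$ is independent of the vector formed by $\xi^i,\xi^j,\xi^l,\zeta$ and the other three uniform variables. So $\nu$ is uniform and independent of $(\xi^i,\xi^j,\xi^l,\zeta)$. Under any policy of agent $i$, each term in the expansion of \eqref{eq:cost} is a function of $(\xi^i,\xi^j,\xi^l,\zeta,\eta)$ for some $j,l$. Hence the agents' costs are unchanged, both in equilibrium and after a deviation of their own, and so is the law of $V^\circ$. Step~2 already covers all deviations of the adversary. The pure profile is therefore a Nash equilibrium.

\emph{Step 6: nonexistence.}
Let \eqref{eq:H} fail strictly, take $w$ with $w^\top\Delta_\tau w<0$, and fix any policies of the agents. Consider the deterministic attacks $\pm re^w$. If a control is not square integrable under one of them, the average cost is infinite. Otherwise let $u^\pm$ be the expected population averages of the controls. By Jensen's inequality, the average costs are at least $q(u^\pm,\pm re^w)$. The states up to time $\tau$ do not depend on the sign, so $u^+_{\le\tau}=u^-_{\le\tau}$. The mean of the two lower bounds is
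\[
q\big(\tfrac{u^++u^-}2,0\big)+q_0\big(\tfrac{u^+-u^-}2,re^w\big)\ge-r^2w^\top\Delta_\tau w,
\]
by Lemma~\ref{lem:ric}(c). Letting $r\to\infty$ shows that the adversary's gain is unbounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eps}]
Let $0\le\rho\le\sqrt{n/N}$ and $\Phi=\Phi_\rho$. Constants $c$ may change from line to line and do not depend on $n,N,\rho$. Put $e=V-v^*$ and $\bar\xi^N=\frac1N\sum_j\xi^j$. When all agents follow \eqref{eq:pol}, the population averages of the controls and states are
\begin{equation}\label{eq:avg}
u^*+\Phi(\sC e+\bar\xi^N),\qquad z^*+\sF_\Phi(\sC e+\bar\xi^N).
\end{equation}

\emph{Agents.}
Let a deviation of finite cost change the control process of agent $i$ by $\delta$. Then $\delta$ is square integrable and adapted to the filtration $(\Fs_t)$ of its neighborhood. The attack and the other neighborhoods are unaffected. The states of the other members all change by the same trajectory $x$, and the local MF changes by $y$, where
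\begin{align*}
x&=\sA\sB\big[\Phi\sF_\Phi^{-1}y-\check\sK(x-y)\big],\\
y&=(1-\tfrac1n)x+\tfrac1n\sA\sB\delta .
\end{align*}
Block $t$ of $x$ involves only earlier blocks of $x$ and $y$, with bounded coefficients. Induction on $t$ gives $|y|\le c|\delta|/n$. The global average changes by $ny/N$.

Before the deviation, all states are bounded in $L^2$. By \eqref{eq:avg}, $\bar Z^N$ is within $cN^{-1/2}$ in $L^2$ of $\bar Z=z^*+\sF_\Phi\sC e$. Expanding \eqref{eq:cost} and dropping nonnegative quadratic terms, the change in cost is at least
\[
\EE\|\delta\|^2_{\sR}+2\EE[\gamma^{i\top}\delta]-c(n^{-1}+N^{-1/2})\|\delta\|_{L^2},
\]
where $\gamma^i$ is \eqref{eq:foc} evaluated before the deviation. The matrix $\Phi$ enters $\gamma^i$ only through $\Phi\sC e$ and $\Phi\bar\xi$, and both $e$ and $\bar\xi$ have $L^2$ norm at most $cn^{-1/2}$. So $\gamma^i$ is within $c\rho n^{-1/2}\le cN^{-1/2}$ of its value at the MFE, which is orthogonal to $\delta$. Minimizing over $\|\delta\|_{L^2}$ bounds the gain by $c(n^{-2}+N^{-1})$.

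\emph{Adversary.}
Differences between agents do not depend on the attack. By \eqref{eq:avg} and the stationarity of $(u^*,v^*)$, the average cost under any policy of the adversary is a constant plus
\[
\EE\big[2e^\top\sC^\top\Pi_\Phi\bar\xi^N-e^\top(\sS-M(\Phi))e\big].
\]
Convexity of $M$ gives $\sS-M(\Phi_\rho)\ge\rho(\sS-M(\Phi^\infty))\ge\rho I/c$. For $\rho>0$, maximizing pointwise in $e$ bounds the last display by $c/(\rho N)$. For the prescribed attack the display equals $-\frac1n\tr\Lambda(\sS-M(\Phi_\rho))$. This vanishes at $\rho=0$, so it is at least $-c\rho/n$. The gain is thus at most $c/(\rho N)+c\rho/n$, which is $2c(nN)^{-1/2}$ at $\rho=\sqrt{n/N}$.

If $M(\Phi^\circ)<\sS$, then $\Phi^*=\Phi^\circ$ and $\Lambda=0$. At $\rho=0$ we have $\sS-M(\Phi)\ge I/c$, and the same argument bounds the gain by $c/N$.
\end{proof}

\end{document}
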